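# The Calibration Hierarchy for Label Ranking: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label ranker can be calibrated on full rankings, on sub-rankings, or on top-$k$ rankings, each in a strong or a rankwise sense. The main theorem of Thies et al. (2026) states that full-rank calibration implies all these notions, that the converses fail, and that sub-$k$ and top-$k$ calibration are incomparable. We give a short, self-contained proof of this hierarchy, including its rankwise part and the separations for Plackett–Luce and Mallows models. One application of the tower property yields all implications. A second reduces the main separations to comparing the marginals of two fixed distributions, and the hardest comparison is settled by pairing even with odd subsets.

## 1. Introduction

In probabilistic label ranking (ProLR), a model receives a context and returns a distribution over the orderings of $m$ items. It is *calibrated* if outcomes occur with the probabilities it announces. Users often see only part of a ranking, such as one comparison or the first few positions. It therefore matters whether calibration of one part says anything about another.

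Thies et al. (2026), cited below as [T], introduced six notions of calibration for ProLR and arranged them as in Figure 1. Their theorem is spread over three implication results and sixteen further statements. The arguments expand conditional probabilities and track redistributed mass through the resulting sums. We replace these calculations by two short lemmas and four constructions, each of which handles all $k$ at once.

$$
\begin{array}{ccccc}
\text{sub-}k&\Longleftarrow&\text{full-rank}&\Longrightarrow&\text{top-}k\\
\Downarrow&&\Downarrow&&\Downarrow\\
\text{rankwise sub-}k&&\text{rankwise}&&\text{rankwise top-}k
\end{array}
$$

*Figure 1. The hierarchy. For $3\le k\le m-2$, one notion implies another only along these arrows.*

**Contribution.** The proof is simplified in three ways.

1. **One argument for the implications.** Every arrow discards information about the ranking, and calibration survives this (Lemma A.1).
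2. **One identity for the perturbations.** We move the true distribution away from the prediction along a single direction. The calibration error then factors, and no sums over contexts remain (Lemma A.2).
3. **A bijection for the main separation.** That sub-$k$ calibration does not imply top-$k$ calibration follows from adding or removing one element of a set. No marginal has to be computed.

## 2. Related Work

**Calibration in Label Ranking.** The notions and the hierarchy are due to [T], whose proof is the only earlier one we know. We retain two of its ideas: perturbing the true distribution while the model stays fixed, and letting opposite errors at two contexts cancel. The perturbation in [T, A.2] has to be replaced, because it depends on one sub-ranking $\rho$ and is checked only for that $\rho$. For $m=4$ and $\rho=1\succ2\succ3$, it changes the probability of $3\succ2\succ1$ by $\delta-3\delta/19\neq0$.

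**Probabilistic Calibration.** Lemma A.1 is standard. It is an instance of the calibration lenses of Vaicenavicius et al. (2019), and Derr et al. (2025) prove related inheritance results. Vaicenavicius et al. also separate class-wise from strong calibration using three classes. Our construction (d) is a small example of that kind, placed on three rankings. Resin et al. (2026) collect further examples.

**Marginals of Ranking Distributions.** Clémençon et al. (2014) use algebraic topology to describe the information carried by sub-ranking marginals. Closest to our construction (a) is the work of Halpern et al. (2024) on voting. They use the parity of a random subset to build two profiles that agree on all proper subsets of candidates but have different plurality scores. Construction (a) is a variant of their idea, phrased through the inverse riffle shuffle (Bayer and Diaconis, 1992). Our proofs do not depend on any of these results.

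## 3. Probabilistic Label Ranking

**Notation.** Write $\mathcal I=\{1,\dots,m\}$ for the items and $\mathcal S$ for their rankings. Throughout, $1\le k\le m$. A model is a measurable map $h$ from a feature space $\mathcal X$ to distributions on $\mathcal S$. It is *positive* if $h(x)[\pi]>0$ for all $x$ and $\pi$. The random context and ranking are $X$ and $\Pi$, and $H=h(X)$ is the prediction. The point mass at $\pi$ is $\delta_\pi$.

A *statistic* is any function $f$ on $\mathcal S$. For a distribution $p$, we write $p^f$ for the law of $f(\pi)$ when $\pi\sim p$, and $p[E]$ for the probability of $E\subseteq\mathcal S$. We use two kinds of statistics:

- $r_{\mathcal B}(\pi)$, the order that $\pi$ induces on $\mathcal B\subseteq\mathcal I$;
- $t_k(\pi)$, the ordered list of the first $k$ items of $\pi$.

An ordering $\rho$ of a $k$-set $\mathcal B$ defines the events $\mathcal P(\rho)=\{r_{\mathcal B}=\rho\}$ and $\mathcal T(\rho)=\{t_k=\rho\}$.

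**Plackett–Luce Model.** Given weights $\theta_i>0$, the positions are filled from the top. Each remaining item is drawn with probability proportional to its weight. Conditioning on the first draw that falls in $\{i,j\}$ shows that $i\succ j$ has probability $\theta_i/(\theta_i+\theta_j)$.

**Mallows Model.** Given a center $\tau$ and $\lambda>0$, the probability of $\pi$ is proportional to $e^{-\lambda d(\pi,\tau)}$, where $d$ counts the pairs that are ordered differently. Relabeling the items shows that the normalizing constant does not depend on $\tau$.

A Plackett–Luce or Mallows model outputs such a distribution at every context. Both kinds are positive.

## 4. Calibration in ProLR

We first express the six notions through one definition and then state the hierarchy. The proofs are in Appendix A.

**Definition 1.** A model is *calibrated for a statistic $f$* if

$$P\big(f(\Pi)=\cdot\mid H^f\big)=H^f\quad\text{almost surely.}$$

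It is *calibrated for an event* $E\subseteq\mathcal S$ if it is calibrated for the indicator of $E$, that is, if $P(\Pi\in E\mid H[E])=H[E]$ almost surely.

**Definition 2** ([T]). Each notion requires calibration for the statistics or events listed beside it.

| Strong notion | Statistics | Rankwise version | Events |
|---|---|---|---|
| full-rank | the identity | rankwise | all singletons $\{\pi\}$ |
| sub-$k$ | $r_{\mathcal B}$ for all $k$-sets $\mathcal B$ | rankwise sub-$k$ | $\mathcal P(\rho)$ for all $\rho$ of length $k$ |
| top-$k$ | $t_k$ | rankwise top-$k$ | $\mathcal T(\rho)$ for all $\rho$ of length $k$ |

In the top-$k$ definitions, we read the observed event as $\Pi\in\mathcal T(\rho)$, as the proofs in [T] do. For $k=m$, the three rows coincide.

**Implications between the notions.** The first theorem contains [T, 4.1–4.3 and A.6].

**Theorem 4.1.** *For every model and every law of $(X,\Pi)$, the following hold.*

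- *(i) For $j\le k$, sub-$k$ calibration implies sub-$j$ calibration, and top-$k$ calibration implies top-$j$ calibration. In particular, full-rank calibration implies all of them.*
- *(ii) Each strong notion implies its rankwise version.*
- *(iii) For $m\ge2$, top-$(m-1)$ calibration is equivalent to full-rank calibration, and their rankwise versions are also equivalent. Sub-$2$ calibration is equivalent to rankwise sub-$2$ calibration.*

**Separations between the notions.** Parts (a) and (b) below show that sub-$k$ and top-$k$ calibration are incomparable, and that neither implies rankwise or full-rank calibration. Parts (c) and (d) separate the rankwise notions from the strong ones.

**Theorem 4.2.** *Let $m\ge3$. In each case below, there are a model $h$ and a law of $(X,\Pi)$ with the stated properties.*

- *(a) $h$ is sub-$k$ calibrated for all $k\le m-1$, and rankwise top-$k$ calibrated for no $k$.*
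- *(b) $h$ is top-$k$ calibrated for all $k\le m-2$, and rankwise sub-$k$ calibrated for no $k\ge2$.*
- *(c) $h$ is rankwise calibrated, rankwise sub-$k$ calibrated for no $2\le k\le m-1$, and rankwise top-$k$ calibrated for no $k\le m-2$.*
- *(d) $h$ is calibrated for every event, sub-$k$ calibrated for no $k\ge3$, and top-$k$ calibrated for no $k$.*

*In (a) and (b), any positive model and any law of $X$ may be prescribed. In (c), $h$ can be a Mallows model, and $X$ can have any law for which some set has probability strictly between $0$ and $1$.*

Thus (a) and (b) apply to every Plackett–Luce and every Mallows model. Construction (c) also gives the remaining separations that [T] states for Plackett–Luce models.

**Proposition 4.3.** *Let $m\ge3$ and let $X$ be as in (c). For a suitable law of $\Pi$ given $X$, some Plackett–Luce model is rankwise calibrated, sub-$k$ calibrated for no $k\ge2$, and top-$k$ calibrated for no $k$.*

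Combining the two theorems gives Table 1. Every implication that does not follow from Figure 1 is refuted by one of its rows.

| | full-rank | rankwise | sub-$k$ | rankwise sub-$k$ | top-$k$ | rankwise top-$k$ | Results of [T] |
|---|---|---|---|---|---|---|---|
| (a) | no | no | yes | yes | no | no | A.2, A.4, A.9, A.11, A.13 |
| (b) | no | no | no | no | yes | yes | A.3, A.5, A.10 ($k\le m-2$), A.12, A.14 |
| (c) | no | yes | no | no | no | no | A.1, A.7, A.8, A.10 ($k=m-1$) |
| (d) | no | yes | no | yes | no | yes | A.15, A.16 |

*Table 1. The four constructions for $3\le k\le m-2$. The last column lists the results they prove over the full ranges of Theorem 4.2.*

**Boundary cases.** The only cases of those results that we leave out are false as printed. The ranges in [T, A.3 and A.10] must exclude $k=1$, since every model is sub-$1$ calibrated. The range in [T, A.15] must exclude $k=2$, by Theorem 4.1(iii).

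## 5. Discussion, Conclusion and Future Work

**Practical Considerations.** Since (a) and (b) hold for every positive model, choosing a Plackett–Luce or Mallows predictor does not transfer calibration between pairwise and top-$1$ predictions. Without assumptions on the data, each has to be checked separately.

**Conclusion.** The implications of the hierarchy are instances of coarsening. The incomparability of sub-$k$ and top-$k$ calibration comes from a parity argument in one direction and a single swap in the other.

**Future Work.** Our statements concern exact calibration. For a given model class, it would be useful to know how large the top-$1$ error can be when all sub-$k$ errors are small.

## References

Bayer, D. and Diaconis, P. Trailing the dovetail shuffle to its lair. *Annals of Applied Probability*, 2(2):294–313, 1992.

Clémençon, S., Jakubowicz, J., and Sibony, E. Multiresolution analysis of incomplete rankings. arXiv:1403.1994, 2014.

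Derr, R., Finocchiaro, J., and Williamson, R. C. Three types of calibration with properties and their semantic and formal relationships. arXiv:2504.18395, 2025.

Halpern, D., Hossain, S., and Tucker-Foltz, J. Computing voting rules with elicited incomplete votes. *ACM Conference on Economics and Computation*, 2024.

Resin, J., Yang, L., and Gneiting, T. Hierarchies of calibration: Classification meets regression. arXiv:2606.03245, 2026.

[T] Thies, S. M. A. R., Bengs, V., Kaufmann, T., Vollmer, S. J., and Hüllermeier, E. Calibrated preference learning: The case of label ranking. *ICML*, 2026. arXiv:2605.30447.

Vaicenavicius, J., Widmann, D., Andersson, C., Lindsten, F., Roll, J., and Schön, T. B. Evaluating model calibration in classification. *AISTATS*, 2019. arXiv:1902.06977.

## A. Proofs

### A.1. Implication Results

**Lemma A.1.** *A model calibrated for $f$ is calibrated for every statistic $g=\varphi\circ f$.*

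*Proof.* Summing Definition 1 over the fibers of $\varphi$ gives $P(g(\Pi)=\cdot\mid H^f)=H^g$. Since $H^g$ is a function of $H^f$, the tower property gives $P(g(\Pi)=\cdot\mid H^g)=H^g$. ∎

*Proof of Theorem 4.1.* We apply Lemma A.1.

(i) The statistic $t_j$ is a function of $t_k$. Every $j$-set $\mathcal B'$ lies in some $k$-set $\mathcal B$, and then $r_{\mathcal B'}$ is a function of $r_{\mathcal B}$.

(ii) The indicator of $\{f=\rho\}$ is a function of $f$.

(iii) A ranking and its first $m-1$ entries determine each other. In particular, the events $\{t_{m-1}=\rho\}$ are exactly the singletons. If $\mathcal B=\{i,j\}$, then $r_{\mathcal B}$ and the indicator of $\mathcal P(i\succ j)$ determine each other. ∎

### A.2. Exclusiveness Results

**Lemma A.2.** *Fix a model $h$, a law of $X$, distributions $\mu,\nu$ on $\mathcal S$, and a measurable function $w$ with $|w(x)|\le\min_\pi h(x)[\pi]$. Then*

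$$P(\Pi=\cdot\mid X)=H+w(X)(\mu-\nu)\tag{1}$$

*defines a law of $(X,\Pi)$. Under this law, $h$ is calibrated for $f$ if and only if $\mu^f=\nu^f$ or $\mathbb E[w(X)\mid H^f]=0$ almost surely.*

*Proof.* The right side of (1) sums to one, and it is nonnegative because the entries of $\mu-\nu$ lie in $[-1,1]$. Summing over the fibers of $f$ and conditioning on $H^f$ gives

$$P\big(f(\Pi)=\cdot\mid H^f\big)-H^f=\mathbb E[w(X)\mid H^f]\,\big(\mu^f-\nu^f\big).$$

This is a random scalar times a fixed vector. It vanishes almost surely exactly when one of the two factors does. ∎

Below, $\iota$ is the ranking $1\succ2\succ\dots\succ m$, and $\tau$ is $\iota$ with its last two items swapped.

*Proof of Theorem 4.2(a) and (b).* Take any positive model and any law of $X$, and put $w(x)=\min_\pi h(x)[\pi]$. Since $w>0$, Lemma A.2 says that

$$h\text{ is calibrated for }f\iff\mu^f=\nu^f.$$

It remains to choose $\mu$ and $\nu$.

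(a) For $U\subseteq\mathcal I$, let $\pi_U$ list the items of $U$ in increasing order, followed by the other items in increasing order. Let $\mu$ be the law of $\pi_U$ for a uniformly random subset $U$ of even size, and let $\nu$ be its law for odd size.

If $\mathcal B\ne\mathcal I$, pick $i\notin\mathcal B$. The map $U\mapsto U\,\triangle\,\{i\}$ is a bijection from even to odd subsets. It moves only item $i$ relative to the others, so it preserves $r_{\mathcal B}(\pi_U)$. Hence $\mu^{r_{\mathcal B}}=\nu^{r_{\mathcal B}}$.

On the other hand, $\pi_U$ starts with item $m$ only when $U=\{m\}$, which has odd size. So for every $k$, the event $\mathcal T\big(t_k(\pi_{\{m\}})\big)$ has probability zero under $\mu$ and positive probability under $\nu$.

(b) Take $\mu=\delta_\iota$ and $\nu=\delta_\tau$. For $k\le m-2$, we have $t_k(\iota)=t_k(\tau)$. For $k\ge2$, the event $\mathcal P(m-k+1\succ\dots\succ m)$ contains $\iota$ but not $\tau$. ∎

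*Proof of Theorem 4.2(c).* Choose $A\subseteq\mathcal X$ with $0<P(X\in A)<1$. Suppose that $p$ and $q$ are positive distributions with

$$p[a]=q[a]\quad\text{and}\quad p[b]=q[b]\tag{2}$$

for two distinct rankings $a,b$. Let $h=p$ on $A$ and $h=q$ elsewhere. Apply Lemma A.2 with $\mu=\delta_a$, $\nu=\delta_b$ and $w=\varepsilon\,(\mathbf 1_A-P(X\in A))$, where $\varepsilon$ is the smallest entry of $p$ and $q$.

If $p[E]=q[E]$, then $H[E]$ is constant, so $\mathbb E[w(X)\mid H[E]]=\mathbb E[w(X)]=0$. Otherwise $H[E]$ reveals whether $X\in A$, and this conditional expectation equals $w(X)\ne0$. Therefore

$$h\text{ is not calibrated for }E\iff E\text{ contains exactly one of }a,b\ \text{ and }\ p[E]\ne q[E].\tag{3}$$

By (2), no singleton satisfies the right side, so $h$ is rankwise calibrated.

Now let $a=\iota$, let $b$ be its reversal, and let $\tau'$ be $\iota$ with its first two items swapped. Take $p$ and $q$ to be the Mallows distributions with centers $\tau$ and $\tau'$, with a common $\lambda$ so large that each gives its center probability above $1/2$. Both centers have distance $1$ from $a$ and distance $\binom m2-1$ from $b$, so (2) holds. Each of the events

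$$\mathcal P(1\succ\dots\succ k)\quad(2\le k\le m-1),\qquad\mathcal T(1\succ\dots\succ k)\quad(1\le k\le m-2)$$

contains $a$ and $\tau$. None contains $b$ or $\tau'$, since these rank $2$ above $1$. Each such event $E$ thus has $p[E]>1/2>q[E]$, and by (3), $h$ is not calibrated for it. ∎

*Proof of Theorem 4.2(d).* Let $\sigma_0,\sigma_1,\sigma_2$ be rankings that begin with $1\succ2\succ3$, with $2\succ3\succ1$, and with $3\succ1\succ2$. Let $X$ be uniform on the integers modulo $3$, and set

$$\Pi=\sigma_X,\qquad h(x)=\tfrac12\big(\delta_{\sigma_x}+\delta_{\sigma_{x+1}}\big).$$

Consider any event $E$. Calibration for $E$ and for its complement are equivalent, so assume that $E$ contains at most one of the three rankings. If it contains none, it is predicted with probability $0$ and never occurs. If it contains $\sigma_j$, it is predicted with probability $1/2$ at the contexts $j-1$ and $j$, and occurs at exactly one of them. At the third context it is predicted with probability $0$ and does not occur. So $h$ is calibrated for $E$.

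Next, let $f$ be any $t_k$, or $r_{\mathcal B}$ with $\mathcal B\supseteq\{1,2,3\}$. Then $f$ distinguishes the three rankings, so $H^f$ determines $X$ and hence $f(\Pi)$. The law of $f(\Pi)$ given $H^f$ is therefore a point mass, whereas $H^f$ is not. So $h$ is not calibrated for $f$. ∎

*Proof of Proposition 4.3.* Use construction (c) with $a=\iota$, and with $b$ obtained from $\iota$ by exchanging items $1$ and $3$. Let $q$ be the uniform distribution, which is Plackett–Luce with equal weights. Let $p$ give weight $s=(m-1)(m-2)>1$ to item $2$ and weight $1$ to every other item.

Both $a$ and $b$ rank item $2$ second. Since $s+m-1=(m-1)^2$ and $s+m-2=m(m-2)$,

$$p[a]=p[b]=\frac1{s+m-1}\cdot\frac{s}{s+m-2}\cdot\frac1{(m-2)!}=\frac1{m!}.$$

So (2) holds, and $h$ is rankwise calibrated.

The events $\mathcal T(1)$ and $\mathcal P(1\succ2)$ contain $a$ but not $b$. Their probabilities are $1/(s+m-1)$ and $1/(s+1)$ under $p$, and the larger values $1/m$ and $1/2$ under $q$. By (3), $h$ is calibrated for neither event. Theorem 4.1 then rules out top-$k$ calibration for every $k$, and sub-$k$ calibration for every $k\ge2$. ∎
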